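\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\I}{{\mathbf 1}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\begin{document}
\title{A short proof of the deviation inequalities for the empirical Wasserstein distance in $\R^d$ under weak moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the deviation inequality of Dedecker and Merlev\`ede for the empirical Wasserstein distance of order $p$, under a weak moment of order $rp$ with $r\in(1,2)$. It uses only first and second moments, handles all dimensions at once, and gives the optimal logarithmic factor in the critical case. One more elementary lemma yields their deviation inequality for $r>2$, as well as their iterated logarithm, von Bahr-Esseen and Rosenthal type bounds.
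\end{abstract}

\section{Introduction and notations}

Fix $d\geq 1$ and $p\in[1,\infty)$. Let $X,X_1,X_2,\ldots$ be independent random vectors of $\R^d$ with the same law $\mu$, and put $\mu_n=n^{-1}\sum_{i=1}^n\delta_{X_i}$. We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the euclidean norm. The size of $X$ is measured through $H(t)=\P(|X|>t)$ and
\[
\|X\|_{q,w}^q=\sup_{t>0}t^qH(t)\, ,\qquad \|X\|_q^q=\E(|X|^q)\, ,\qquad V=\int_0^\infty t^{p-1}\sqrt{H(t)}\,dt\, .
\]
The cost $W_p^p(\nu,\mu)$ is the infimum of $\int|x-y|_2^p\,\pi(dx,dy)$ over the couplings $\pi$ of $\nu$ and $\mu$. We work with the maximal quantity
\[
W_n^*=\frac1n\max_{1\leq k\leq n}kW_p^p(\mu_k,\mu)\ \geq\ W_p^p(\mu_n,\mu)\, ,
\]
and with the following rates, defined for $r\in(1,2]$:
\[
\rho_n(r)=\begin{cases}
n^{-(r-1)/r} & \text{if } p>d(r-1)/r\, ,\\
n^{-(r-1)/r}\log(1+n) & \text{if } p=d(r-1)/r\, ,\\
n^{-p/d} & \text{if } p<d(r-1)/r\, .
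\end{cases}
\]

Our main purpose is to give a simple proof of Theorem 2.1 of Dedecker and Merlev\`ede \cite{DM}, which bounds $\P(W_n^*>x)$ when $\|X\|_{rp,w}<\infty$ and $r\in(1,2)$. (Results of \cite{DM} are numbered as in the arXiv version.) The original proof starts from two transport lemmas of Fournier and Guillin \cite{FG}. It truncates the variables at a level $M$, and applies the von Bahr-Esseen inequality with two auxiliary exponents. The level and the exponents are then chosen separately in each of the three regimes.

Two later papers prove related inequalities. Larsson, Park and Wiesel \cite{LPW} treat general radial costs under strong moments, by combining the concentration inequality of \cite{FG} for compact supports with bounds on self-normalized empirical processes. Dedecker, Fischer and Michel \cite{DFM} refine the inequalities of \cite{DM} and extend them to Polish spaces, a setting that we do not consider. They use Rosenthal's inequality with optimal constants, and adapt computations from \cite{FG} and \cite{DM}.

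We observe that the deviation inequality is no harder than the bound on the mean. In the proof of Theorem 1 of \cite{FG}, the cost is dominated by a dyadic sum, and the mean of each term is bounded by the smaller of an ${\mathbb L}^1$ and an ${\mathbb L}^2$ estimate. We do the same, but \emph{we integrate only over the event $\{W_n^*>x\}$}. The probability of this event then appears on both sides of the inequality with different powers, and it suffices to solve for it. The truncation, the auxiliary exponents and the von Bahr-Esseen inequality are no longer needed, and the three regimes are the three behaviors of one geometric sum. Testing a weak-type bound on events is a classical device, and the way we add up the two estimates is known in harmonic analysis as Bourgain's interpolation trick \cite{B}.

For $r>2$, we apply Yurinskii's martingale decomposition \cite{Y} once to the whole dyadic sum. This method is standard for norms of sums of independent vectors (see de Acosta \cite{dA1}, and \cite{EL} for a Fuk-Nagaev inequality in that setting). Concentration around the mean has been used for Wasserstein distances in \cite{WB} and \cite{L}, for bounded or light-tailed variables.

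Section \ref{di} contains the deviation inequalities. Sections \ref{as} and \ref{mi} state the almost sure and moment bounds that come with the method; the Baum-Katz type results of \cite{DM} are not revisited. Everything is proved in Section \ref{proofs}, including the transport lemma. The proof of the main result, Theorem \ref{main}, is complete at the end of Subsection \ref{pmain}.

Throughout, $f\ll g$ (or $g\gg f$) stands for $f\leq Cg$, where $C$ depends only on $p$, $d$, and on the exponents $r$, $q$ when they are present.

\section{Deviation inequalities under weak moment conditions}\label{di}

Here is the main result.

\begin{Theorem}\label{main}
Let $r\in(1,2)$ and suppose that $\|X\|_{rp,w}<\infty$. For all $n\geq1$ and $x>0$,
\[
\P(W_n^*>x)\ll\frac{\|X\|_{rp,w}^{rp}\,\rho_n(r)^r}{x^r}\, .
\]
\end{Theorem}

\begin{Remark}
For $p\neq d(r-1)/r$, this is Theorem 2.1 of \cite{DM} in its maximal form. For $p=d(r-1)/r$, the bound of \cite{DM} (to be read for $n\geq2$) is
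\[
\frac{\|X\|_{rp,w}^{rp}(\log n)^r}{x^rn^{r-1}}\left(1+\log_+\frac{(nx)^{1/p}}{\|X\|_{rp,w}}\right)^r ,
\]
and Theorem \ref{main} shows that the last factor can be dropped.
\end{Remark}

We turn to $r>2$. Let $\varphi(x)$ be equal to $x^2$ if $p>d/2$, to $(x/\log(2+1/x))^2$ if $p=d/2$, and to $x^{d/p}$ if $p<d/2$.

\begin{Theorem}\label{FN}
Let $q>r>2$ and suppose that $\|X\|_{rp,w}<\infty$. There is a constant $K=K(p,d)$ such that, for all $n\geq 1$ and $x>0$,
\begin{equation}\label{FN1}
\P\big(W_n^*>KV\rho_n(2)+x\big)\ll\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}+\frac{\|X\|_{2p}^{pq}}{x^qn^{q/2}}\, .
\end{equation}
Consequently, with $a(n,x)=\exp(-n\varphi(x))\I_{x\leq A}$ for a suitable $A=A(p,d,r)$,
\begin{equation}\label{FN2}
\P(W_n^*>x)\ll a\left(n,\frac{x}{\|X\|_{rp,w}^p}\right)+\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}+\frac{V^q}{x^qn^{q/2}}\, .
\end{equation}
\end{Theorem}

\begin{Remark}
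Inequality \eqref{FN2} is the maximal form of Theorem 2.2 of \cite{DM} (Theorem 2.3 in the journal version). There, the term $a(n,x)$ is imported from the proof of the concentration theorem of \cite{FG}. We do not use that theorem.
\end{Remark}

Integrating the bound of Theorem \ref{main} gives $\E(W_n^*)\ll\|X\|_{rp,w}^p\,\rho_n(r)$. The next result therefore shows that the logarithm left in the critical case cannot be improved.

\begin{Proposition}\label{sharp}
Let $r\in(1,2)$ and $p=d(r-1)/r$. There is a law $\mu$ with $\|X\|_{rp,w}=1$ such that $\E(W_p^p(\mu_n,\mu))\gg n^{-(r-1)/r}\log n$ for all $n$.
\end{Proposition}

\section{Almost sure results}\label{as}

\begin{Theorem}\label{LIL}
Suppose that $V<\infty$. There is a constant $C=C(p,d)$ such that, almost surely, for all $n$ large enough,
\[
W_p^p(\mu_n,\mu)\leq C\left(V\rho_n(2)+\|X\|_{2p}^p\sqrt{\frac{\log\log n}{n}}\right).
\]
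\end{Theorem}

\begin{Remark}
Since $\|X\|_{2p}^p\ll V$ (see \eqref{compare}), this contains Theorem 4.2 of \cite{DM}. For $p<d/2$ it gives $\limsup_n n^{p/d}W_p^p(\mu_n,\mu)\leq CV$, without the factor $(\log\log n)^{p/d}$ of \cite{DM}. Under stronger moment assumptions, the almost sure rate $n^{-p/d}$ is due to Barthe and Bordenave \cite{BB}.
\end{Remark}

\section{Moment inequalities}\label{mi}

\begin{Theorem}\label{mom}
Suppose that $\|X\|_{rp}<\infty$. Then
\[
\|W_n^*\|_r^r\ll\begin{cases}
\|X\|_{rp}^{rp}\,\rho_n(r)^r & \text{if } r\in(1,2)\, ,\\[1mm]
V^r\rho_n(2)^r+\|X\|_{rp}^{rp}\,n^{-(r-1)} & \text{if } r>2\, .
\end{cases}
\]
\end{Theorem}

\begin{Remark}
The first line is Theorem 5.3 of \cite{DM}, together with the case $p=d(r-1)/r$ which is excluded there. The second line implies the four cases of their Theorem 5.4, because $V\ll\|X\|_{rp}^p$ and $n^{-(r-1)}\leq n^{-rp/d}$ for $p\leq d(r-1)/r$. In particular, the factor $n^\gamma$ in that theorem is not needed.
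\end{Remark}

\section{Proofs}\label{proofs}

The shells $B_m=\{x:2^m<|x|\leq2^{m+1}\}$, $m\in\Z$, form a partition of $\R^d\setminus\{0\}$. For $\ell\geq0$, cut $[-2^{m+1},2^{m+1}]^d$ into $2^{d\ell}$ disjoint cubes by $\ell$ successive bisections of its sides. Let ${\mathcal P}_{m,\ell}$ be the set of the traces of these cubes on $B_m$; we call them cells of level $\ell$. These partitions of $B_m$ are nested, ${\mathcal P}_{m,0}=\{B_m\}$, and the cells of ${\mathcal P}_{m,\ell}$ have diameter $\ll2^{m-\ell}$. Sums over $m$ and $\ell$ run over $m\in\Z$ and $\ell\geq0$.

The following bound is a scale-invariant form of Lemmas 5 and 6 in \cite{FG} (see also \cite{DSS,BLG,WB}). We prove it by the usual greedy matching.

\begin{Lemma}\label{transport}
Let $\nu,\mu$ be probability measures with a moment of order $p$, and let $e_{m,\ell}=\sum_{F\in{\mathcal P}_{m,\ell}}|\nu(F)-\mu(F)|$. Then
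\[
W_p^p(\nu,\mu)\ll\sum_{m,\ell}2^{p(m-\ell)}e_{m,\ell}\, .
\]
\end{Lemma}

\begin{proof}
We build a coupling in steps, and denote by $\nu',\mu'$ the parts of $\nu,\mu$ not yet coupled. To \emph{match in $F$} is to add $\nu'|_F\otimes\mu'|_F/\max(\nu'(F),\mu'(F))$ to the coupling, with $0/0=0$. This removes the same mass from $\nu'$ and $\mu'$, and exhausts one of them on $F$.

Fix $L\geq 1$. Match in all the cells of level $L$, then of level $L-1$, and so on down to level $0$. Finally match in $\R^d$, which exhausts both measures. The difference $\nu'(F)-\mu'(F)$ is preserved by matches inside $F$, so just after the turn of a cell $F$ we have
\[
\nu'(F)+\mu'(F)=|\nu(F)-\mu(F)|\, .
\]
Hence the mass matched in $B_m$ at a level $\ell<L$ is at most $e_{m,\ell+1}$, and it costs $\ll2^{p(m-\ell-1)}e_{m,\ell+1}$. Since $|x-y|_2^p\ll|x|^p+|y|^p$, the final step costs $\ll\sum_m2^{pm}e_{m,0}$. Level $L$ costs $\ll\sum_m2^{p(m-L)}\mu(B_m)$, which tends to $0$ as $L\to\infty$.
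\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{pmain}

Let $S_k(F)=k\mu_k(F)-k\mu(F)$, and
\[
D_{m,\ell}=\frac1n\sum_{F\in{\mathcal P}_{m,\ell}}\max_{1\leq k\leq n}|S_k(F)|\, ,\qquad Z_n=\sum_{m,\ell}2^{p(m-\ell)}D_{m,\ell}\, .
\]
By Lemma \ref{transport}, $W_n^*\leq\kappa Z_n$ for some $\kappa=\kappa(p,d)$. With $b_\ell=\min(1,2^{d\ell}/n)$, we have
\begin{equation}\label{two}
\|D_{m,\ell}\|_1\leq2H(2^m)\qquad\text{and}\qquad\|D_{m,\ell}\|_2\leq2\sqrt{b_\ell H(2^m)}\, .
\end{equation}
Indeed $D_{m,\ell}\leq\mu_n(B_m)+\mu(B_m)\leq2$, which gives the first bound and also $\E(D_{m,\ell}^2)\leq4H(2^m)$. Moreover, by Doob's ${\mathbb L}^2$ inequality and the Cauchy-Schwarz inequality,
\[
\|D_{m,\ell}\|_2\leq2\sum_{F\in{\mathcal P}_{m,\ell}}\sqrt{\mu(F)/n}\leq2\sqrt{2^{d\ell}H(2^m)/n}\, .
\]

The case $X=0$ being trivial, we rescale so that $\|X\|_{rp,w}=1$. Then $H(2^m)\leq2^{-rpm}$. Let $G$ be an event of positive probability, fix $\ell$, and put $\beta=b_\ell\P(G)$. By \eqref{two} and the Cauchy-Schwarz inequality,
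\[
\E(D_{m,\ell}\I_G)\leq2\min\left(2^{-rpm},\sqrt\beta\,2^{-rpm/2}\right).
\]
Since $1<r<2$, summing over $m$ leads to two convergent geometric series:
\[
\sum_m2^{pm}\,\E(D_{m,\ell}\I_G)\ll\sum_{2^{pm}>\beta^{-1/r}}2^{pm(1-r)}+\sqrt\beta\sum_{2^{pm}\leq\beta^{-1/r}}2^{pm(1-r/2)}\ll\beta^{(r-1)/r}\, .
\]
The sum over $\ell$ is geometric too. For any $r\in(1,2]$,
\begin{equation}\label{geo}
\sum_\ell2^{-p\ell}b_\ell^{(r-1)/r}\leq n^{-(r-1)/r}\sum_{\ell\,:\,2^{d\ell}\leq n}2^{\ell(d(r-1)/r-p)}+2n^{-p/d}\ll\rho_n(r)\, .
\end{equation}
Therefore
\begin{equation}\label{event}
\E(Z_n\I_G)\ll\rho_n(r)\,\P(G)^{(r-1)/r}\, .
\end{equation}
Take $G=\{W_n^*>x\}$; if it has probability zero there is nothing to prove. Then $x\P(G)\leq\kappa\E(Z_n\I_G)$, and \eqref{event} gives $x\P(G)^{1/r}\ll\rho_n(r)$. \qed

\subsection{Proof of Theorem \ref{FN}}

Put $T_n=nZ_n$, $\xi=2|X|^p$ and $\xi_i=2|X_i|^p$. The deviations of $T_n$ above its mean satisfy a Fuk-Nagaev inequality in which the dimension plays no role.

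\begin{Lemma}\label{conc}
If $\E(\xi)<\infty$, then, for all $s,t>0$,
\[
\P(T_n>\E(T_n)+3t)\leq\frac{2n}{t}\,\E(\xi\I_{\xi>t/s})+\left(\frac{2sn}{t^2}\,\E(\xi^2\I_{\xi\leq t/s})\right)^s .
\]
\end{Lemma}

\begin{proof}
By \eqref{two}, $T_n$ is integrable. Regard it as a function of $X_1,\ldots,X_n$, the measure $\mu$ being fixed. The origin lies in no cell. So replacing $X_i\in B_m$ by $0$ changes $\max_k|S_k(F)|$ only for the cells containing $X_i$, and by at most $1$. It thus changes $T_n$ by at most $\sum_\ell2^{p(m-\ell)}\leq\xi_i$, whatever the other variables are.

Let $u=t/s$ and $v=n\E(\xi^2\I_{\xi\leq u})$. Let $T'$ be the value of $T_n$ when all the $X_i$ with $\xi_i>u$ are replaced by $0$. Then $R=T_n-T'$ satisfies $|R|\leq\sum_{i\leq n}\xi_i\I_{\xi_i>u}$, so that
\[
\P(R-\E(R)>t)\leq\frac{2n}{t}\,\E(\xi\I_{\xi>u})\, .
\]
It remains to show that $\P(T'-\E(T')>2t)\leq(2v/(su^2))^s$. We may assume that $0<v<su^2$, since $T'$ is almost surely constant when $v=0$.

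Let $\E_i$ denote the conditional expectation given $X_1,\ldots,X_i$, and let $Y_i=\E_i(T')-\E_{i-1}(T')$. Let $T'_i$ be the value of $T'$ when $X_i$ is replaced by $0$. As $T_i'$ does not depend on $X_i$,
\[
Y_i=(\E_i-\E_{i-1})(T'-T_i')\, ,\qquad\text{where}\quad|T'-T_i'|\leq\xi_i\I_{\xi_i\leq u}\, .
\]
Hence $|Y_i|\leq2u$ and $\E_{i-1}(Y_i^2)\leq v/n$. For $\lambda\geq0$ and $|y|\leq1$, the exponential series gives $e^{\lambda y}\leq1+\lambda y+e^\lambda y^2$. With $y=Y_i/(2u)$, we get $\E_{i-1}(e^{\lambda Y_i/(2u)})\leq\exp(e^\lambda v/(4nu^2))$. Since $T'-\E(T')=\sum_{i\leq n}Y_i$, successive conditioning and Markov's inequality yield
\[
\P(T'-\E(T')>2t)\leq\exp\left(-\lambda s+\frac{e^\lambda v}{4u^2}\right).
\]
Choose $e^\lambda=su^2/v$, and note that $e^{1/4}\leq2$.
\end{proof}

Minkowski's inequality and the monotonicity of $H$ give
\begin{equation}\label{compare}
\|X\|_{2p}^p\leq\sum_m2^{p(m+1)}\sqrt{H(2^m)}\ll V\, .
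\end{equation}
By the second bound of \eqref{two}, by \eqref{compare}, and by \eqref{geo} with $r=2$, there is a constant $K=K(p,d)$ such that
\begin{equation}\label{mean}
\kappa\,\E(Z_n)\leq KV\rho_n(2)\, .
\end{equation}
Moreover $\E(\xi\I_{\xi>u})\ll\|X\|_{rp,w}^{rp}u^{1-r}$. So \eqref{FN1} follows from Lemma \ref{conc} with $s=q/2$ and $t=nx/(3\kappa)$.

To get \eqref{FN2}, rescale so that $\|X\|_{rp,w}=1$. Then $H(t)\leq\min(1,t^{-rp})$ with $r>2$, so $2KV\leq A$ for some $A=A(p,d,r)$. If $x>A\rho_n(2)$, apply \eqref{FN1} to $x/2$ and use \eqref{compare}. If $x\leq A\rho_n(2)$, then $x\leq A$ and, $\varphi$ being increasing, $n\varphi(x)\leq n\varphi(A\rho_n(2))\ll1$. In that case $a(n,x)\gg1$ and \eqref{FN2} is trivial. \qed

\begin{Remark}
Let $r\in(1,2)$. Then $\E(\xi^2\I_{\xi\leq t})\ll\|X\|_{rp,w}^{rp}t^{2-r}$. Lemma \ref{conc} with $s=1$ and \eqref{event} with $\P(G)=1$ give, for some $C=C(p,d,r)$,
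\[
\P\big(W_n^*>C\|X\|_{rp,w}^p\,\rho_n(r)+x\big)\ll\frac{\|X\|_{rp,w}^{rp}}{x^rn^{r-1}}\, .
\]
On $\R^d$ and for these $r$, this recovers the large deviation bound (1.4) of \cite{DFM}, and extends it to the critical exponent.
\end{Remark}

\subsection{Proof of Proposition \ref{sharp}}

We use the classical lower bound by the distance to the nearest sample point (see for instance Section 2.7 in \cite{F}). Let $\mu$ have density $f(y)=c|y|^{-dr}\I_{|y|\geq1}$. Since $dr=d+rp$, we have $H(t)=\min(1,t^{-rp})$.

Let $\varepsilon\in(0,1/2]$. For $1\leq|y|\leq n^{1/(rp)}$, put $\delta(y)=\varepsilon n^{-1/d}|y|^r$, and note that $\delta(y)\leq|y|/2$. Then
\[
\P(|X-y|\leq\delta(y))\leq c\,(2\delta(y))^d(|y|/2)^{-dr}=c\,2^{d+dr}\varepsilon^d/n\, ,
\]
which is at most $1/(2n)$ for a small enough $\varepsilon=\varepsilon(d,r)$. Thus $\min_{i\leq n}|X_i-y|>\delta(y)$ with probability at least $1/2$. Since $W_p^p(\mu_n,\mu)\geq\int\min_{i\leq n}|X_i-y|^pf(y)\,dy$, we obtain
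\[
\E(W_p^p(\mu_n,\mu))\geq\frac{c\,\varepsilon^p}{2n^{p/d}}\int_{1\leq|y|\leq n^{1/(rp)}}|y|^{-d}\,dy\gg\frac{\log n}{n^{p/d}}\, .
\]
This is the claim, as $p/d=(r-1)/r$. \qed

\subsection{Proof of Theorem \ref{LIL}}

We use the truncation level of de Acosta's proof of the Hartman-Wintner theorem \cite{dA2}. By \eqref{compare}, $\sigma=\|\xi\|_2$ is finite, and we may assume that $\sigma>0$. For $j\geq3$, apply Lemma \ref{conc} with $n=2^j$, $s=\log j$ and $t=t_j=4\sigma\sqrt{2^j\log j}$. Writing $u_j=t_j/\log j$, we get
\[
\P(T_{2^j}>\E(T_{2^j})+3t_j)\leq\frac{u_j}{8\sigma^2}\,\E(\xi\I_{\xi>u_j})+j^{-\log8}\, .
\]
As $u_{j+1}/u_j\geq5/4$, we have $\sum_{j\geq 3}u_j\I_{u_j<\xi}\leq5\xi$, so the right-hand side is summable. By the Borel-Cantelli lemma, almost surely $T_{2^j}\leq\E(T_{2^j})+3t_j$ for all large $j$. For such $j$ and $2^{j-1}<n\leq2^j$, the monotonicity of $(T_n)$ gives
\[
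W_p^p(\mu_n,\mu)\leq\frac{\kappa T_{2^j}}{n}\leq2\kappa\,\E(Z_{2^j})+24\kappa\sigma\sqrt{2^{-j}\log j}\, .
\]
The result follows from \eqref{mean}, since $\rho_{2^j}(2)\ll\rho_n(2)$ and $\log j\ll\log\log n$. \qed

\subsection{Proof of Theorem \ref{mom}}

To bound $\E((T_n-\E(T_n))_+^r)$, we integrate the inequality of Lemma \ref{conc} against $t^{r-1}dt$. By Fubini's theorem, the first term contributes $2ns^{r-1}\E(\xi^r)/(r-1)$.

\smallskip

\noindent$\bullet$ If $r\in(1,2)$, take $s=1$. The second term contributes $2n\E(\xi^r)/(2-r)$, so
\[
\|Z_n\|_r\ll\E(Z_n)+\|X\|_{rp}^p\,n^{-(r-1)/r}\, .
\]
Now $n^{-(r-1)/r}\ll\rho_n(r)$, and \eqref{event} with $\P(G)=1$ gives $\E(Z_n)\ll\rho_n(r)$ when $\|X\|_{rp,w}=1$. We may assume this by scaling, and then $\|X\|_{rp}\geq1$. The first inequality follows.

\smallskip

\noindent$\bullet$ If $r>2$, take $s=r$. A probability being at most $1$, the second term may be replaced by $\min\{1,(2rn\E(\xi^2)/t^2)^r\}$, which contributes $\ll(n\E(\xi^2))^{r/2}$. So
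\[
\|Z_n\|_r\ll\E(Z_n)+\|X\|_{2p}^p\,n^{-1/2}+\|X\|_{rp}^p\,n^{-(r-1)/r}\, .
\]
By \eqref{compare} and \eqref{mean}, the first two terms are $\ll V\rho_n(2)$. \qed

\end{document}
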